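# SHARED VERSUS TASK-SPECIFIC PARAMETERS IN KERNEL META-LEARNING: THE MINIMAX RATE OVER TAME ARCHITECTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel meta-learning with inducing points freezes a learned function space and adapts a linear head inside it. We determine how much a different architecture, or partial adaptation of the representation, can improve its worst-case risk. Our tasks have bounded labels, their own input distributions on $\mathbb R^d$, and regression functions in the unit ball of a Gaussian or similar RKHS. The task-averaged covariance has eigenvalues at most $j^{-(1+\alpha)}$. We allow every tame (o-minimally definable) architecture with $W$ shared parameters, $q$ task-specific parameters, and a linear head of any size. With $M$ training tasks of size $n_0$, a support set of size $n$, and $s=q+1$, the minimax excess transfer risk is

$$
\frac1s\Big(s+\min\big\{W,\ (M\min\{s,n_0\})^{\frac1{1+\alpha}}\big\}\Big)^{-\alpha}+n^{-\frac{1+\alpha}{2+\alpha}},
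$$

up to constants depending on $\alpha$ and $d$. The lower bound does not depend on depth, head size, or training method. Its hard instances use an input range that grows with the architecture; for the Gaussian kernel and ReLU networks of fixed depth, a polynomial range suffices. A combination of shared and task-specific inducing points attains the rate.

## 1 INTRODUCTION

A meta-learner must decide which parameters to share and which to adapt. ANIL adapts only the head (Raghu et al., 2020). Context variables and low-rank adapters also change a small part of the representation (Zintgraf et al., 2019; Hu et al., 2022), and MAML changes all of it (Finn et al., 2017).

Anonymous (2026) studies a kernel method of the first kind. A feature extractor and $p$ inducing points define a common space, within which each task runs gradient descent from a learned initial function. Under spectral decay with exponent $1+\alpha$, their risk bound has an approximation term $p^{-\alpha}$. Balancing it against the cost of learning the points gives $M^{-\alpha/(2\alpha+1)}+n^{-1/2}$, up to logarithms and an unevaluated empirical term. Their setting lets every task have its own input distribution and constrains only the averaged spectrum.

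A lower bound for inducing points with a fixed kernel would not show how far this can be improved, because the method also learns a deep feature extractor. One could further enlarge the head, or let some of the representation move at test time. Dimension arguments give nothing once the head is arbitrarily large. We therefore optimize over the architecture itself, fixing only the numbers of shared and task-specific parameters outside the head.

The paper makes three contributions.

1. For every tame feature map with $D$ parameters, we construct infinitely many small sets of inputs such that no parameter value gives useful features on more than $D$ of them. The count is sharp and independent of the number of features.
2. We deduce a risk lower bound for all tame meta-learners, for stationary kernels on $\mathbb R^d$ that vanish at infinity. For the Gaussian kernel and ReLU networks, we also bound the input range that the hard tasks need.
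3. We match the lower bound, for fixed $d$ and without logarithmic factors, using shared and private inducing points. In the regime limited by $W$, adapting $q$ parameters divides the worst-case error by order $q+1$. Examples beyond $q+1$ per training task change the minimax risk by at most a constant factor.

## 2 Related work

**Lower bounds in meta-learning.** Tripuraneni et al. (2021) and Cai et al. (2026) prove minimax bounds for a shared linear subspace. Chua et al. (2021) separate fine-tuning from a frozen-representation objective in linear and two-layer ReLU models; theirs is the closest comparison of the two forms of adaptation. These results fix the model class. Our bound ranges over architectures and covers every value of $q$.

**Kernel approximation.** The single-task rate $n^{-(1+\alpha)/(2+\alpha)}$ is classical (Caponnetto & De Vito, 2007). Rudi et al. (2013) bound the reconstruction error of kernel PCA from $M$ points by order $(\log M/M)^{\alpha/(1+\alpha)}$, which has the exponent of our task term at $q=0$. Our algorithm uses the column selection theorem of Guruswami & Sinop (2012) and the $f/P$-greedy rule (see Wenzel et al., 2023). The new step in its analysis shows that private points raise the effective sample size for learning the shared points.

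**Tame geometry.** Standard feedforward networks are definable in o-minimal structures, which gives them finite sample complexity (Kratsios et al., 2026). Sontag (1997) used dimension counting to show that shattering all $k$-point sets in general position requires $(k-1)/2$ parameters. Bounds on dp-rank and VC density express a similar principle (Kaplan et al., 2013; Aschenbrenner et al., 2016). We borrow this idea. Applied directly to the predictors, it would count the head coefficients, and our argument removes them from the count. For ReLU networks we adapt the layerwise counting of Bartlett et al. (1998).

## 3 Method

We first specify the tasks and the class of meta-learners, and then give the algorithm that attains the minimax rate.

### 3.1 RKHS preliminaries and task environments

Let $k(x,x')=\kappa(x-x')$ be a continuous positive-definite kernel on $\mathbb R^d$, with $\kappa(0)=1$ and $\kappa(x)\to0$ as $\|x\|\to\infty$. The main example is the Gaussian kernel, $\kappa(x)=e^{-\|x\|^2/2}$. Write $\mathcal H$ for the RKHS and $k_x=k(x,\cdot)$.

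A task $S$ is a distribution of $(X,Y)$, with input marginal $P_S$ and regression function $f_S$. An *environment* is a distribution over tasks. Set

$$
C_S=\mathbb E_{X\sim P_S}[k_X\otimes k_X],\qquad C=\mathbb E_S C_S .
$$

For $\alpha>0$, the class $\mathcal E_\alpha$ contains the environments satisfying

$$
|Y|\le1\ \text{ and }\ \|f_S\|_{\mathcal H}\le1\ \text{ almost surely},\qquad \lambda_j(C)\le j^{-(1+\alpha)}\ \text{ for all }j\ge1. \tag{1}
$$

These are the label, norm, and spectral assumptions of Anonymous (2026), with unit constants and the identity as reference feature map. We do not impose their conditions on the latent radius or the conditioning of the learned model.

### 3.2 Tame architectures and meta-learners

A map is *tame* if it is definable in an o-minimal expansion of the real field. Every finite composition of arithmetic operations, comparisons, exponentials, logarithms, and error functions is tame (Wilkie, 1996; Speissegger, 1999). This includes ReLU, sigmoid, GELU, softmax, Gaussian kernels, and matrix whitening. The cosine on the whole line is not tame.

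A *$(W,q)$-architecture* is a tame map

$$
\phi:\mathbb R^W\times\mathbb R^q\times\mathbb R^d\to\mathbb R^p,
$$

where $W,q\ge0$ and $p\ge1$ is arbitrary. Undefined values are set to zero. Its predictors and function spaces are

$$
f_{\vartheta,\gamma,\beta}(x)=\phi(\vartheta,\gamma,x)^\top\beta,\qquad V_{\vartheta,\gamma}=\{f_{\vartheta,\gamma,\beta}:\beta\in\mathbb R^p\}.
$$

A *meta-learner* receives $n_0\ge1$ i.i.d. observations from each of $M\ge1$ independent tasks and selects $\widehat\vartheta$. It then receives $n\ge1$ i.i.d. observations from a fresh task $S$ and selects $(\widehat\gamma,\widehat\beta)$. Both selections are arbitrary measurable, possibly randomized, rules. The second may use all the training data, so learned initializations, step sizes, and stopping rules cost no parameters. The risk is

$$
\mathcal R=\mathbb E\,\|f_{\widehat\vartheta,\widehat\gamma,\widehat\beta}-f_S\|^2_{L^2(P_S)},
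$$

which is twice the expected excess transfer risk of Anonymous (2026). Their model has $q=0$, and $W$ counts the inducing coordinates, extractor weights, and kernel parameters.

### 3.3 Shared and private inducing points

For a finite $Z\subset\mathbb R^d$, let $Q_Z$ be the orthogonal projection onto $\operatorname{span}\{k_z:z\in Z\}^\perp$. Let $\widehat C$ and $\widehat C_S$ be the empirical covariances of the pooled training inputs and the support inputs. Write $\|f\|_n^2=\langle f,\widehat C_Sf\rangle$.

**Algorithm 1: Adaptation with shared and private inducing points.**
Set $w=\lfloor W/d\rfloor$ and $r=\lfloor q/(2d)\rfloor$.

1. **Shared points.** Choose a set $\widehat Z$ of at most $w$ training inputs minimizing $\operatorname{tr}(Q_{\widehat Z}\widehat C)$.
2. **Private points from the inputs.** On the fresh task, obtain $Z_0$ by adding to $\widehat Z$ at most $r$ support inputs that minimize $\operatorname{tr}(Q_{Z_0}\widehat C_S)$.
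3. **Private points from the labels.** Let $\tilde f$ minimize the support squared loss over the unit ball of $\mathcal H$, and write $e_l=Q_{Z_l}\tilde f$. Obtain $Z_{l+1}$ from $Z_l$ by adding a support input that maximizes $e_l(x)^2/\|Q_{Z_l}k_x\|_{\mathcal H}^2$, with $0/0=0$.
4. **Prediction.** Choose $l\in\{0,\dots,r\}$ minimizing $\|e_l\|_n$, and return $\widehat f=\tilde f-e_l$.

The output is a combination of kernel sections at no more than $w$ shared and $2r$ private points. If $k$ is tame, Algorithm 1 is therefore a meta-learner for a $(W,q)$-architecture. It does not need to know $\alpha$.

## 4 Theory

We begin with a structural limit on tame feature maps. We then turn it into a risk lower bound and show that Algorithm 1 matches it. Proofs appear in Appendices B–E. Throughout,

$$
s=q+1,\qquad N_*=s+\min\Big\{W,\ \big(M\min\{s,n_0\}\big)^{\frac1{1+\alpha}}\Big\},\qquad \varrho=\frac1{sN_*^{\alpha}}+n^{-\frac{1+\alpha}{2+\alpha}}. \tag{2}
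$$

### 4.1 Resolution of a shared space

Identify $\mathbb R$ with the first coordinate axis. A *block* is an increasing tuple $(x_1,\dots,x_m)$ of reals, with $m\ge4$ even. Its *marked points* are $a=x_{m/2}$ and $b=x_{m/2+1}$. A function space $V$ *$\epsilon$-resolves* the block if some $g\in V$ satisfies

$$
|g(a)-g(b)|>\epsilon\max_{j\le m}|g(x_j)|. \tag{3}
$$

On an unresolved block, a predictor can distinguish the marked points only by being very large at another point of the block.

**Theorem 1 (One block per parameter).** *Let $\psi:\mathbb R^D\times\mathbb R\to\mathbb R^p$ be tame, and let $V_\theta$ be the span of the coordinates of $\psi(\theta,\cdot)$. For all $\epsilon,\Delta>0$, there is an infinite sequence of blocks of size $2p+2$ such that every $V_\theta$ $\epsilon$-resolves at most $D$ of them. The points of these blocks, together with the origin, are at mutual distance at least $\Delta$.*

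The count cannot be lowered: $D$ Gaussian sections with free centers resolve any $D$ such blocks when $\epsilon\le1/2$ and $\Delta\ge2$. Depth and head size affect the size and position of the blocks, but not how many can be resolved.

### 4.2 Lower bound on the excess transfer risk

**Theorem 2 (Lower bound for tame meta-learners).** *Let $k$ be as in Section 3.1. For every $(W,q)$-architecture and every meta-learner, there is an environment in $\mathcal E_\alpha$ with noiseless labels such that*

$$
\mathbb E\,\inf_{\gamma,\beta}\|f_{\widehat\vartheta,\gamma,\beta}-f_S\|^2_{L^2(P_S)}\ \ge\ \frac1{3072\,s\,(48N_*)^{\alpha}}. \tag{4}
$$

*There is also an environment in $\mathcal E_\alpha$ with $\mathcal R\ge c_\alpha\varrho$, where $c_\alpha>0$ depends only on $\alpha$.*

The infimum in (4) grants full knowledge of the test task, so no adaptation rule avoids the bound. In the proof, the shared parameters account for $O(W)$ blocks and adaptation accounts for $O(s)$ more. Each hard task occupies $8s$ blocks.

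Tameness cannot be dropped from (4). With $m$ random Fourier features, the usual Monte Carlo argument gives expected approximation error at most $2/m$ for every task (Rahimi & Recht, 2008). By contrast, for $q=0$ and fixed $M$, the right side of (4) stays bounded away from zero as $W\to\infty$.

Theorem 1 gives no bound on how far out its blocks lie. For ReLU networks we can give one.

**Theorem 3 (Input range for ReLU networks).** *Let $k$ be Gaussian. Suppose $\phi$ consists of a constant and the last hidden layer of a ReLU network with $H\ge1$ hidden layers of width at most $U$. Suppose every weight and bias is a polynomial of degree at most two in $(\vartheta,\gamma)$. Then both environments of Theorem 2 can be supported in*

$$
\big[\,0,\ 2n+C_\alpha(U+W+s)^{cH^2}\,\big],
$$

*where $c$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.*

The hypothesis covers frozen and tied weights, context inputs, low-rank adapters, and full fine-tuning.

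### 4.3 Matching upper bound

**Theorem 4 (Risk of Algorithm 1).** *For $k$ as in Section 3.1 and every environment in $\mathcal E_\alpha$, Algorithm 1 has $\mathcal R\le C_{\alpha,d}\,\varrho$. Consequently, if $k$ is also tame,*

$$
c_\alpha\,\varrho\ \le\ \inf_{(W,q)\text{-architectures}}\ \ \inf_{\text{meta-learners}}\ \ \sup_{\mathcal E_\alpha}\ \mathcal R\ \le\ C_{\alpha,d}\,\varrho. \tag{5}
$$

Private points help in two ways. The greedy points divide the remaining trace error by order $s$. The points of Step 2 account for the large eigenvalues of $C_S$, leaving an operator of norm $O(1/s)$ for the shared points to cover. Averages of such operators concentrate as if there were $Ms$ independent observations.

### 4.4 Dependence on parameter and task numbers

**Corollary 5 (Resources for a target risk).** *Let $k$ be as in Section 3.1 and tame, and suppose $0<\eta\le2^{-\alpha}c_\alpha s^{-(1+\alpha)}$. A $(W,q)$-architecture with worst-case risk at most $\eta$ over $\mathcal E_\alpha$ requires*

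$$
W\gtrsim(s\eta)^{-\frac1\alpha},\qquad M\min\{s,n_0\}\gtrsim(s\eta)^{-\frac{1+\alpha}\alpha},\qquad n\gtrsim\eta^{-\frac{2+\alpha}{1+\alpha}}.
$$

*With larger constants depending on $\alpha$ and $d$, these conditions suffice for Algorithm 1.*

For example, take $\alpha=1$ and $n_0\ge s$. Head-only adaptation needs order $\eta^{-1}$ shared parameters and $\eta^{-2}$ tasks. Adapting $q$ parameters divides these requirements by order $s$ and $s^3$, respectively, until $s$ reaches order $\eta^{-1/2}$.

For $q=0$, the rate in (5) is

$$
(W+1)^{-\alpha}+M^{-\frac\alpha{1+\alpha}}+n^{-\frac{1+\alpha}{2+\alpha}}.
$$

This is the limit, over $\mathcal E_\alpha$, for the approach of Anonymous (2026), with $M$ counting pre-training and meta-training tasks together. Both sample exponents exceed those in their bound, and no tame frozen representation improves them further. When the model has $O(p)$ parameters, the approximation order $p^{-\alpha}$ cannot be improved, however the extractor and kernel are trained.

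## 5 Limitations and Conclusion

**Limitations.** The results are worst-case over (1). They do not preclude gains from deep features on more structured environments, or when all tasks share an input distribution. The hard input range must grow with the architecture, since on a fixed compact set a fine fixed grid approximates every task with $W=q=0$. We bound this range for ReLU networks only, and not for deep Gaussian kernels. We do not determine the dependence on $d$, and we count parameters rather than computation.

**Conclusion.** Under an averaged spectral condition and for fixed $d$, we determined the minimax risk over all tame architectures in terms of shared parameters, adapted parameters, tasks, and sample sizes. Inducing points attain it. Improving on the best frozen tame space requires adapting the representation, and (5) gives the order of the gain for every $q$.

## Reproducibility Statement

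The paper contains no experiments. Appendix A states the external results used in the proofs. Appendices B, C, D, and E prove Theorems 1, 2, 3, and 4, respectively; Appendix E also proves Corollary 5.

## REFERENCES

Anonymous. Learned shared space for kernel-based meta-learning. Submitted to ICLR 2027, 2026.

M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the AMS*, 368, 2016.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

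K. Chua, Q. Lei, and J. D. Lee. How fine-tuning allows for effective meta-learning. In *NeurIPS*, 2021.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

E. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

I. Kaplan, A. Onshuus, and A. Usvyatsov. Additivity of the dp-rank. *Transactions of the AMS*, 365, 2013.

A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

A. Raghu, M. Raghu, S. Bengio, and O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. In *ICLR*, 2020.

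A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. In *NeurIPS*, 2008.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. In *NeurIPS*, 2013.

E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9, 1997.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508, 1999.

N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. *Constructive Approximation*, 57, 2023.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

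L. Zintgraf, K. Shiarlis, V. Kurin, K. Hofmann, and S. Whiteson. Fast context adaptation via meta-learning. In *ICML*, 2019.

## A NOTATION AND PRELIMINARIES

### A.1 Notation

The symbol $\lesssim$ hides constants depending only on $\alpha$ and $d$. For a positive trace-class operator $A$, define

$$
T_j(A)=\sum_{i>j}\lambda_i(A)=\min_{\operatorname{rank}\Pi\le j}\operatorname{tr}\big((I-\Pi)A\big),
$$

$$
\Psi_b(A)=\sum_i\min\{\lambda_i(A),b\}=\min_{j\ge0}\{bj+T_j(A)\},
$$

where $\Pi$ ranges over orthogonal projections. As minima of monotone affine functions, both are monotone and concave in $A$. Under (1),

$$
T_j(C)\lesssim(j+1)^{-\alpha},\qquad \Psi_b(C)\lesssim b^{\alpha/(1+\alpha)}\quad(0<b\le1). \tag{6}
$$

The second bound follows from the first with $j=\lceil b^{-1/(1+\alpha)}\rceil$.

### A.2 Auxiliary lemmas

**Lemma A.1 (Tame sets; van den Dries, 1998, Chapters 1, 3, and 4).** *In an o-minimal expansion of the real field, every set described by a first-order formula in definable sets is definable. Moreover:*

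1. *In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.*
2. *Closure preserves dimension, projection does not increase it, and dimensions add under products. The topological boundary $\operatorname{bd}A$ of a definable $A\subseteq\mathbb R^m$ has dimension less than $m$.*
3. *If a definable set projects onto $B$ with all fibers of dimension $e$, then it has dimension $\dim B+e$. If the fibers have dimension at most $e$, it has dimension at most $\dim B+e$.*
4. *A definable function on $\mathbb R^m$ is Borel, and it is continuous outside a closed definable set of dimension less than $m$.*

**Lemma A.2 (Warren's bound; Goldberg & Jerrum, 1995, Corollary 2.1).** *Any $P\ge1$ polynomials of degree at most $\ell\ge1$ in $D$ real variables realize at most $(22P\ell)^D$ sign vectors in $\{-,0,+\}^P$.*

The cited bound is $(8eP\ell/D)^D$ for $P\ge D\ge1$. The remaining cases are trivial.

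**Lemma A.3 (Column selection; Guruswami & Sinop, 2012).** *Let $A=\sum_iv_i\otimes v_i$ be a finite sum and let $r\ge0$. The projection $\Pi$ onto the span of some set of at most $r$ of the $v_i$ satisfies*

$$
\operatorname{tr}\big((I-\Pi)A\big)\le2\,T_{\lceil r/2\rceil}(A).
$$

The cited theorem gives $\frac{r+1}{r+1-j}T_j(A)$ for $j\le r$; we take $j=\lceil r/2\rceil$.

Call a finite set of inputs *nearly orthogonal* if its Gram matrix has spectrum in $[1/2,2]$. By Gershgorin's theorem, a set of given size is nearly orthogonal once its points are far enough apart. For the Gaussian kernel on a line, distance $2$ suffices, since $2\sum_{j\ge1}e^{-2j^2}<1/2$.

**Lemma A.4 (Nearly orthogonal inputs).** *Values $y$ on any subset of a nearly orthogonal set have an interpolant with $\|f\|_{\mathcal H}^2\le2\|y\|_2^2$. For a distribution on the set, the $j$th covariance eigenvalue is at most twice the $j$th largest point mass.*

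*Proof.* Let $\mathsf K$ be the relevant Gram matrix and $\mathsf P$ the diagonal matrix of masses. The minimum-norm interpolant has squared norm $y^\top\mathsf K^{-1}y$. The covariance has the same nonzero eigenvalues as $\mathsf P^{1/2}\mathsf K\mathsf P^{1/2}\preceq2\mathsf P$. □

## B Proof of the resolution bound

A *gauge* is a continuous, increasing, convex function $G$ on $[0,\infty)$ with $G(u)\ge u+1$. Every nondecreasing real function on $[0,\infty)$ lies below a gauge, for instance a piecewise linear one with rapidly growing slopes.

A tuple $(x_1,\dots,x_m)$ is *$G$-fast* if $x_j\ge G(x_{j-1})$ for all $j$, where $x_0=0$. Subtuples of fast tuples are fast. The fast tuples of a given length form a closed convex set.

**Lemma 6.** *If $E\subset\mathbb R^m$ is definable and $\dim E<m$, then for some gauge $G$, no $G$-fast tuple lies in $E$.*

*Proof.* We use induction on $m$. For $m=1$, the set $E$ is finite, and we take $G(0)$ above all its elements.

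For $m>1$, let $E_y\subset\mathbb R$ be the fiber over $y\in\mathbb R^{m-1}$. The set $E'$ of those $y$ with infinite fiber is definable and has dimension less than $m-1$, by Lemma A.1(3). Put $\chi(y)=\max(E_y\cup\{0\})$ outside $E'$ and $\chi=0$ on $E'$. By Lemma A.1(2) and (4), $\chi$ is continuous outside a closed definable set $E''\supseteq E'$ of dimension less than $m-1$. Let $G_1$ be the gauge that induction provides for $E''$.

For each $u$, the $G_1$-fast tuples $y$ with $y_{m-1}\le u$ form a compact set disjoint from $E''$. Let $\bar\chi(u)$ be the maximum of $\chi$ on this set, or $0$ if it is empty. The function $\bar\chi$ is finite and nondecreasing, so there is a gauge $G\ge G_1$ with $G>\bar\chi$.

If $(y,x_m)$ is $G$-fast, then $y\notin E'$ and $x_m\ge G(y_{m-1})>\chi(y)$. Hence $(y,x_m)\notin E$. □

**Lemma 7.** *Under the assumptions of Theorem 1, there is an integer $L$ such that, for every $\theta$, every sequence $y_1<\dots<y_L$ contains a block of size $2p+2$ that $V_\theta$ does not $\epsilon$-resolve.*

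*Proof.* By Lemma A.1(1), there is $K\ge1$ such that $\{x:g(x)>u\}$ has at most $K$ components for all $\theta$, $g\in V_\theta$, and $u\in\mathbb R$. Take $L\ge2p+1+4Kp/\epsilon$.

Restrict $V_\theta$ to $Y=\{y_1,\dots,y_L\}$. If the restriction is zero, any block works. Otherwise, let its dimension be $p'\le p$. Fix a basis, and choose a set $F\subseteq Y$ of $p'$ points that maximizes the absolute determinant of the evaluation matrix. Cramer's rule gives functions $\ell_z\in V_\theta$, for $z\in F$, such that on $Y$,

$$
|\ell_z|\le1,\qquad g=\sum_{z\in F}g(z)\ell_z\quad\text{for all }g\in V_\theta.
$$

The sequence $(\ell_z(y_j))_j$ crosses each level at most $2K$ times. Integrating over the levels in $[-1,1]$ gives $\sum_j|\ell_z(y_{j+1})-\ell_z(y_j)|\le4K$. Some $j\in\{p+1,\dots,L-p-1\}$ therefore satisfies

$$
\sum_{z\in F}|\ell_z(y_{j+1})-\ell_z(y_j)|\le\frac{4Kp}{L-2p-1}\le\epsilon.
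$$

Thus $|g(y_{j+1})-g(y_j)|\le\epsilon\max_F|g|$ for all $g\in V_\theta$. Mark $y_j$ and $y_{j+1}$, and add $p$ points of $Y$ on each side so that the block contains $F$. This block is unresolved. □

*Proof of Theorem 1.* Let $m=2p+2$. Let $A_\theta\subseteq\mathbb R^m$ be the set of all tuples for which some $g\in V_\theta$ satisfies (3). This is a definable family. The set

$$
E=\bigcup_{\theta\in\mathbb R^D}(\operatorname{bd}A_\theta)^{D+1}\subseteq\mathbb R^{m(D+1)}
$$

is definable, and Lemma A.1 gives

$$
\dim E\le D+(D+1)(m-1)=m(D+1)-1.
$$

Take a gauge $G$ for $E$ from Lemma 6, enlarged so that $G(u)\ge u+\Delta$. Split an infinite $G$-fast sequence into consecutive runs $Y_1,Y_2,\dots$ of the length $L$ given by Lemma 7. Let $X_i$ consist of the first $m$ points of $Y_i$. These blocks have the required separation.

Suppose $V_\theta$ resolves $X_i$. By Lemma 7, $Y_i$ also contains a block $X_i'\notin A_\theta$. The segment from $X_i$ to $X_i'$ then contains a point $X_i''\in\operatorname{bd}A_\theta$. By convexity, $X_i''$ is $G$-fast and its entries lie in $[\min Y_i,\max Y_i]$.

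If this happens for $D+1$ indices with the same $\theta$, concatenate the tuples $X_i''$ in increasing order of $i$. The result lies in $E$. It is also $G$-fast, because $\min Y_{i'}\ge G(\max Y_i)$ for $i'>i$. This contradicts the choice of $G$. □

## C Proof of the excess transfer risk lower bound

### C.1 Separating shared and task-specific parameters

Fix a $(W,q)$-architecture $\phi$. Set $t=\lfloor W/s\rfloor+1$ and $D=W+tq$, so that $D<2ts$. The *pooled map*

$$
\psi\big((\vartheta,\gamma_1,\dots,\gamma_t),x\big)=\big(\phi(\vartheta,\gamma_i,x)\big)_{i\le t}\in\mathbb R^{tp}
$$

is tame and has $D$ parameters. Its *pooled spaces* are the sums $V_{\vartheta,\gamma_1}+\dots+V_{\vartheta,\gamma_t}$. The next lemma allows $2D$ resolved blocks, so that it also applies in Appendix D.

**Lemma 8.** *Suppose every pooled space $\epsilon$-resolves at most $2D$ blocks of a finite family. Then for each $\vartheta$ there is a set $J(\vartheta)$ of at most $4W$ blocks such that every $V_{\vartheta,\gamma}$ resolves fewer than $4s$ blocks outside $J(\vartheta)$. The map $J$ can be taken Borel.*

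*Proof.* Fix $\vartheta$. Call a set of $4s$ blocks feasible if a single space $V_{\vartheta,\gamma}$ resolves all of them. If there were $t$ disjoint feasible sets, one pooled space would resolve $4st>2D$ blocks. A maximal disjoint family of feasible sets therefore has at most $t-1\le W/s$ members.

Let $J(\vartheta)$ be the union of such a family. It has at most $4W$ elements, and by maximality no feasible set avoids it. Feasibility of each set is a definable condition on $\vartheta$, so a fixed rule for choosing the family makes $J$ Borel. □

### C.2 The approximation term

For even $m\ge4$, put

$$
\delta=\tfrac12m^{-\alpha},\qquad \epsilon=\sqrt{\delta/m}\le\tfrac12,\qquad B_0=96(W+s)^2. \tag{7}
$$

**Lemma 9.** *Suppose there are $B_0$ disjoint blocks of size $m$ that avoid the origin and form a nearly orthogonal set together with it. Suppose every pooled space $\epsilon$-resolves at most $2D$ of them. Then, for every meta-learner, (4) holds for a noiseless environment in $\mathcal E_\alpha$ supported on these points.*

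*Proof.* **Construction.** Write $\nu=\min\{s,n_0\}$. Let $N$ be the least positive multiple of $8s$ with

$$
N\ge16\min\{W,(M\nu)^{1/(1+\alpha)}\}.
$$

Then $N\le16N_*\le16(W+s)$. Create $N$ slots, and give each its own list of $B=6(W+1)$ candidate blocks. This is possible because $NB\le B_0$. Select one block for each slot, independently and uniformly. Each selection defines an environment as follows.

Partition the slots into fixed groups of size $8s$, and set $\omega=(3N)^{-(1+\alpha)}$ and $h^2=1/(32s)$. For a block $X$ with marked points $a,b$, let

$$
\mu_X=(1-\delta)\operatorname{Unif}\{a,b\}+\delta\operatorname{Unif}(X).
$$

Each group defines a task of probability $8s\omega$, whose input law is the average of $\mu_X$ over the group's selected blocks. On each of these blocks, its regression function equals $h$ at $a$, $-h$ at $b$, and $0$ at the other points. By Lemma A.4, we may take its squared norm to be at most $2\cdot16sh^2=1$. The remaining probability $1-N\omega$ goes to the task with input $0$ and regression function $0$. All labels are noiseless.

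**Spectrum.** Under the averaged input law, each of the $2N$ marked points has mass at most $\omega/2$. Each other point of a selected block has mass $\omega\delta/m$. We have $\lambda_1(C)\le\operatorname{tr}C=1$, and Lemma A.4 gives

$$
\lambda_j(C)\le
\begin{cases}
(3N)^{-(1+\alpha)},&2\le j\le2N+1,\\
(3Nm)^{-(1+\alpha)},&2N+1<j\le Nm+1.
\end{cases}
$$

Later eigenvalues vanish. Every selection therefore gives an environment in $\mathcal E_\alpha$.

**Error on an unresolved block.** Let $f$ be the target of a task containing $X$. Let $g$ belong to a space that does not resolve $X$, and put $e=g-f$.

If $\epsilon\max_X|g|\le h$, then $|e(a)-e(b)|\ge h$. Both marked points have $\mu_X$-mass at least $1/4$, so $\|e\|^2_{L^2(\mu_X)}\ge h^2/8$.

Otherwise, $\max_X|e|\ge h/\epsilon-h\ge h/(2\epsilon)$. Every point has $\mu_X$-mass at least $\epsilon^2$, so $\|e\|^2_{L^2(\mu_X)}\ge h^2/4$.

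Let $F$ be the number of selected blocks in $J(\widehat\vartheta)$. By Lemma 8, in each of the $N/(8s)$ groups, any $\gamma$ resolves fewer than $4s$ blocks outside $J(\widehat\vartheta)$. Each selected block has overall weight $\omega$. Summing over the groups gives

$$
\mathbb E_S\inf_{\gamma,\beta}\|f_{\widehat\vartheta,\gamma,\beta}-f_S\|^2_{L^2(P_S)}\ge\frac{\omega h^2}8\Big(\frac N2-F\Big). \tag{8}
$$

**Blocks captured by training.** We claim that $\mathbb EF\le N/4$, where the expectation includes the selection. If $N\ge16W$, this follows from $F\le4W$. Otherwise $N\ge16(M\nu)^{1/(1+\alpha)}$, so $\omega\le1/(48M\nu)$.

Generate the training data by first drawing the task indices, slot indices, and positions within blocks. These are independent of the selection. Call a slot *seen* if some training observation uses it. One training task sees a given slot with probability at most $\min\{8s,n_0\}\omega\le8\nu\omega$. The expected number of seen slots is thus at most $N/6$.

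Condition on these indices, on the blocks selected for the seen slots, and on the learner's randomness. This determines $\widehat\vartheta$, while the selections for unseen slots remain uniform. Each block of $J(\widehat\vartheta)$ that is a candidate for an unseen slot is selected with probability $1/B$. Since $N\ge8$,

$$
\mathbb EF\le\frac N6+\frac{4W}B\le\frac N6+\frac23\le\frac N4.
$$

The expectation of (8) is therefore at least

$$
\frac{N\omega}{1024s}=\frac{(3N)^{-\alpha}}{3072s}\ge\frac{(48N_*)^{-\alpha}}{3072s}.
$$

Some fixed selection attains at least this average. □

### C.3 The support-sample term

The next lemma is the standard Assouad argument, included to check membership in $\mathcal E_\alpha$.

**Lemma 10.** *Some environment in $\mathcal E_\alpha$ forces $\mathcal R\ge\frac1{32}4^{-(1+\alpha)}n^{-(1+\alpha)/(2+\alpha)}$ for every meta-learner.*

*Proof.* Let $N=\lceil n^{1/(2+\alpha)}\rceil$, and take a nearly orthogonal set $\{0,x_1,\dots,x_N\}$. In every task, give each $x_j$ mass $\pi=\frac12(2N)^{-(1+\alpha)}$ and give the remaining mass to $0$.

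A task draws independent uniform signs $\sigma_j$. Its regression function is the minimum-norm interpolant of $f(0)=0$ and $f(x_j)=\sigma_jh$, where $h^2=1/(4N)$. Labels take values in $\{-1,1\}$ with conditional mean $f(X)$. Lemma A.4 verifies (1).

The training data are independent of the fresh signs. Flipping one sign changes the law of the support set by Kullback–Leibler divergence

$$
n\pi h\log\frac{1+h}{1-h}\le4n\pi h^2\le\frac14.
$$

By Pinsker's inequality, the total variation distance is below $1/2$. Any estimate of $\sigma_j$ thus errs with probability at least $1/4$. Applying this to the sign of the prediction at $x_j$ gives $\mathcal R\ge N\pi h^2/4=\pi/16$. Finally, $N\le2n^{1/(2+\alpha)}$. □

*Proof of Theorem 2.* Set $m=2tp+2$ and take $\epsilon$ and $B_0$ from (7). Choose $\Delta$ so that any $B_0m+1$ points at mutual distance at least $\Delta$ are nearly orthogonal. Theorem 1, applied to the pooled map, provides the blocks needed in Lemma 9. This proves (4). The worse of the environments from Lemmas 9 and 10 gives $\mathcal R\ge c_\alpha\varrho$. □

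## D Proof of the input range bound for ReLU networks

We construct the blocks of Lemma 9 with $m=4$, so that $\epsilon$ depends only on $\alpha$. The pooled map is a ReLU network of width at most $U_1=tU$ with parameter $\theta\in\mathbb R^D$. We restrict it to the first axis.

**Activation patterns.** A pattern records which pre-activations are positive. With the gates fixed according to a pattern, each pre-activation takes the form $u_i(\theta)x+v_i(\theta)$, where $u_i$ and $v_i$ are polynomials of degree at most $2H$. By induction over layers, an input has a given pattern exactly when these affine functions are positive or nonpositive as the pattern prescribes.

For fixed $\theta$, each pattern therefore occupies an interval, on which all features are affine. Each layer splits an interval into at most $U_1+1$ parts, so at most $K=(U_1+1)^H$ patterns occur.

Let $\mathcal A_l(\theta)$ be the set of patterns of the first $l$ layers that occur for some $x$. Given $\mathcal A_{l-1}(\theta)$, whether an extension of one of its patterns occurs depends only on the signs of the corresponding $u_i$, $v_i$, and $u_iv_j-u_jv_i$. Indeed, these signs determine the directions of the affine functions and the order of their roots. There are at most $3K(HU_1)^2$ such polynomials, of degree at most $4H$. By Lemma A.2 and induction on $l$, the set $\mathcal A_H(\theta)$ takes at most $(264H^3U_1^2K)^{HD}$ values.

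**Broken cells.** Starting at $0$, lay out $B_0L$ consecutive closed cells of length $2+4/\epsilon$, where $L$ is chosen below. Call a cell *broken* if its endpoints have different patterns. Each $\theta$ breaks at most $K$ cells.

Given $\mathcal A_H(\theta)$, the patterns at all endpoints are determined by the signs of at most $2B_0LKHU_1$ polynomials of degree at most $2H$. By Lemma A.2, the number of possible sets of broken cells is at most

$$
(\Gamma B_0L)^D,\qquad \Gamma=(264H^3U_1^2K)^{H+1}.
$$

Split the cells into $B_0$ runs of length $L$, and choose one cell from each run, independently and uniformly. A fixed set of at most $K$ cells contains $2D+1$ chosen cells with probability at most $(K/L)^{2D+1}$. For $L=\Gamma B_0K^2$, the union bound is

$$
(\Gamma B_0L)^D(K/L)^{2D+1}=K/L<1.
$$

Hence there are $B_0$ cells of which no $\theta$ breaks more than $2D$.

**Blocks.** In each chosen cell, place a block at offsets $2,4,6,2+4/\epsilon$ from the left endpoint. These points and the origin are at mutual distance at least $2$, so they are nearly orthogonal. On an unbroken cell, every $g$ in the pooled space is affine, and

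$$
|g(x_3)-g(x_2)|=\tfrac\epsilon2|g(x_4)-g(x_1)|\le\epsilon\max_j|g(x_j)|.
$$

Thus every pooled space resolves at most $2D$ blocks, and Lemma 9 applies.

Since $U_1+1\le(U+W+s)^2$, the largest input is at most

$$
(2+4/\epsilon)\,\Gamma B_0^2K^2\le C_\alpha(U+W+s)^{cH^2}.
$$

In Lemma 10, take $x_j=2j\le2n$. This proves Theorem 3. □

## E Proof of the excess transfer risk upper bound

**Lemma 11 (Population and empirical covariances).** *Let $A=\sum_iA_i$ be a finite sum of independent random positive operators with $\|A_i\|_{\rm op}\le b$. Suppose $\bar A=\mathbb EA$ is trace class.*

1. *For any orthogonal projection $Q$, possibly dependent on the $A_i$,*
$$
\mathbb E\operatorname{tr}(Q\bar A)\le2\,\mathbb E\operatorname{tr}(QA)+4\Psi_b(\bar A).
$$
2. *For $\lambda>0$, there is a random $\xi\ge0$ with $\mathbb E\xi\le\lambda+b\Psi_\lambda(\bar A)/\lambda$ such that, for all $v$,*
$$
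\langle v,\bar Av\rangle\le2\langle v,Av\rangle+\xi\|v\|^2.
$$

*Proof.* Put $\Xi=\bar A-A$. For a fixed bounded operator $R$, independence and $A_i^2\preceq bA_i$ give

$$
\mathbb E\|R\,\Xi\|_{\rm HS}^2\le\sum_i\mathbb E\|RA_i\|_{\rm HS}^2\le b\operatorname{tr}(R\bar AR^*). \tag{9}
$$

For part 1, let $\Pi$ project onto the eigenvectors of $\bar A$ with eigenvalue above $b$, and set $F=\bar A^{-1/2}\Pi\,\Xi$. By (9), $\mathbb E\|F\|_{\rm HS}^2\le b\operatorname{rank}\Pi$. Expand

$$
\Xi=\Pi\,\Xi+\Pi^\perp\Xi\,\Pi+\Pi^\perp\Xi\,\Pi^\perp,
$$

multiply by $Q$, and take traces, passing to the adjoint in the middle term. Cauchy–Schwarz and $\Xi\preceq\bar A$ then give

$$
\begin{aligned}
\operatorname{tr}(Q\Xi)&=\operatorname{tr}(Q\bar A^{1/2}F)+\operatorname{tr}(Q\bar A^{1/2}F\Pi^\perp)+\operatorname{tr}(Q\Pi^\perp\Xi\,\Pi^\perp)\\
&\le2\|F\|_{\rm HS}\sqrt{\operatorname{tr}(Q\bar A)}+\operatorname{tr}(\Pi^\perp\bar A)\\
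&\le\tfrac12\operatorname{tr}(Q\bar A)+2\|F\|_{\rm HS}^2+\operatorname{tr}(\Pi^\perp\bar A).
\end{aligned}
$$

Rearrange, take expectations, and use $\Psi_b(\bar A)=b\operatorname{rank}\Pi+\operatorname{tr}(\Pi^\perp\bar A)$.

For part 2, let $F'=(\bar A+\lambda)^{-1/2}\Xi$. Then

$$
\langle v,\Xi v\rangle\le\tfrac12\langle v,(\bar A+\lambda)v\rangle+\tfrac12\|F'\|_{\rm HS}^2\|v\|^2.
$$

Take $\xi=\lambda+\|F'\|_{\rm HS}^2$. Its mean is bounded using (9) and $\operatorname{tr}(\bar A(\bar A+\lambda)^{-1})\le\Psi_\lambda(\bar A)/\lambda$. □

**Lemma 12 (Trace remaining after Step 2).** *The quantity $\widehat\tau=\operatorname{tr}(Q_{Z_0}\widehat C_S)$ satisfies $\mathbb E\widehat\tau\lesssim N_*^{-\alpha}$.*

*Proof.* Write $Q=Q_{\widehat Z}$ and $j=\lceil r/2\rceil$, so that $j+1\ge s/(4d)$. Lemma A.3, applied to the vectors $Qk_{X_i}/\sqrt n$ of the support inputs, gives $\widehat\tau\le2T_j(Q\widehat C_SQ)$. By concavity,

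$$
\mathbb E\widehat\tau\le2\,\mathbb E\,T_j(QC_SQ). \tag{10}
$$

We bound the right side in two ways. First, compression does not increase eigenvalues, so

$$
\mathbb E\,T_j(QC_SQ)\le\mathbb E\,T_j(C_S)\le T_j(C)\lesssim s^{-\alpha}. \tag{11}
$$

Second, obtain $C_S'$ from $C_S$ by replacing all eigenvalues above $1/(j+1)$ with zero. Since $\operatorname{tr}C_S=1$, the difference $C_S-C_S'$ has rank at most $j$. Hence $T_j(QC_SQ)\le\operatorname{tr}(QC_S')$. The fresh task is independent of $Q$, so with $C'=\mathbb E_SC_S'\preceq C$,

$$
\mathbb E\,T_j(QC_SQ)\le\mathbb E\operatorname{tr}(QC').
$$

Let $S_1,\dots,S_M$ be the training tasks, and put $\bar C=\frac1M\sum_iC_{S_i}$. Apply Lemma 11(1) to the operators $C'_{S_i}/M$, whose sum is at most $\bar C$:

$$
\mathbb E\operatorname{tr}(QC')\le2\,\mathbb E\operatorname{tr}(Q\bar C)+4\Psi_{1/(M(j+1))}(C).
$$

Given the tasks, the $Mn_0$ training inputs are independent and $\widehat C$ has mean $\bar C$. A conditional application of Lemma 11(1), followed by concavity of $\Psi$, gives

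$$
\mathbb E\operatorname{tr}(Q\bar C)\le2\,\mathbb E\operatorname{tr}(Q\widehat C)+4\Psi_{1/(Mn_0)}(C).
$$

Step 1, Lemma A.3, and concavity give $\mathbb E\operatorname{tr}(Q\widehat C)\le2T_{\lceil w/2\rceil}(C)$. Using (6) and $w+1\ge(W+1)/d$, we obtain

$$
\mathbb E\,T_j(QC_SQ)\lesssim(W+1)^{-\alpha}+\big(M\min\{s,n_0\}\big)^{-\alpha/(1+\alpha)}. \tag{12}
$$

The smaller of the bounds (11) and (12) is $\lesssim N_*^{-\alpha}$. Substituting in (10) completes the proof. □

*Proof of Theorem 4.* **Greedy steps.** Continue Step 3 up to $Z_{r+1}$ for the analysis. Since $e_l(x)=\langle e_l,Q_{Z_l}k_x\rangle$, adding $x$ reduces $\|e_l\|_{\mathcal H}^2$ by exactly $e_l(x)^2/\|Q_{Z_l}k_x\|_{\mathcal H}^2$. The greedy rule maximizes this ratio over the support inputs. Therefore

$$
\|e_l\|_n^2\le\big(\|e_l\|_{\mathcal H}^2-\|e_{l+1}\|_{\mathcal H}^2\big)\operatorname{tr}(Q_{Z_l}\widehat C_S).
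$$

The trace is at most $\widehat\tau$, and $\|e_0\|_{\mathcal H}\le1$. Summing over $l=0,\dots,r$ gives

$$
\|\widehat f-\tilde f\|_n^2\le\frac{\widehat\tau}{r+1}\le\frac{2d\,\widehat\tau}s. \tag{13}
$$

**Least squares.** Put $v=\tilde f-f_S$ and $\zeta=\frac1n\sum_i(Y_i-f_S(X_i))k_{X_i}$. First-order optimality over the unit ball and $\|v\|_{\mathcal H}\le2$ give, for $\lambda>0$,

$$
\|v\|_n^2\le\langle v,\zeta\rangle\le\tfrac12\big(\|v\|_n^2+4\lambda\big)+\tfrac12\|(\widehat C_S+\lambda)^{-1/2}\zeta\|_{\mathcal H}^2.
$$

Given the task and its inputs, the noise variables are independent and centered, with variance at most one. The last squared norm thus has conditional mean at most $\Psi_\lambda(\widehat C_S)/(n\lambda)$. By concavity,

$$
\mathbb E\|v\|_n^2\le4\lambda+\frac{\Psi_\lambda(C)}{n\lambda}. \tag{14}
$$

**Population error.** The output $\widehat f$ is a projection of $\tilde f$, so $\|\widehat f-f_S\|_{\mathcal H}\le2$. Apply Lemma 11(2) conditionally on $S$, with $A=\widehat C_S$ and $b=1/n$:

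$$
\|\widehat f-f_S\|_{L^2(P_S)}^2\le4\|\widehat f-\tilde f\|_n^2+4\|v\|_n^2+4\xi.
$$

By concavity, $\mathbb E\xi\le\lambda+\Psi_\lambda(C)/(n\lambda)$. Combining this with (6), (13), (14), and Lemma 12 gives, for $\lambda\le1$,

$$
\mathcal R\lesssim\frac1{sN_*^\alpha}+\lambda+\frac{\lambda^{-1/(1+\alpha)}}n.
$$

The choice $\lambda=n^{-(1+\alpha)/(2+\alpha)}$ yields $\mathcal R\lesssim\varrho$. Together with Theorem 2, this proves (5). □

*Proof of Corollary 5.* By Theorem 2, risk at most $\eta$ forces the stated bound on $n$ and

$$
N_*\ge\big(c_\alpha/(s\eta)\big)^{1/\alpha}\ge2s.
$$

Hence both $W$ and $(M\min\{s,n_0\})^{1/(1+\alpha)}$ are at least $N_*/2$, which gives the other two conditions. Sufficiency follows by substitution in Theorem 4. □
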